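\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{regularity}[assumption]{Regularity condition}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}\newcommand{\cG}{\mathcal G}\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\proofref}[1]{\par\noindent\emph{Proof:} Appendix~\ref{#1}.\medskip}
\newcommand{\statementend}{\unskip\nobreak\hfill\ensuremath{\triangle}}
\title{Choosing the Slope by Choosing the Map:\\
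The Limits of Local Exogeneity for GLS with Many Small Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article determines how much confounding generalized least squares (GLS) on regional averages can tolerate if its limit is not to depend on how the regions are drawn. Take a compact connected domain, Gaussian errors with covariance known up to scale, and diverging treatment information. If some slope leaves a confounder that lies, after controls, in the Cameron--Martin space of the errors, GLS converges to that slope on all sequences of increasingly fine maps. Otherwise \emph{every real number} is the limit of GLS, with an asymptotically standard normal $t$-statistic, on some nested sequence of equal-measure maps with vanishing diameters. The confounding condition that Engh (2026) imposes for inference is therefore necessary even for map-independent consistency. For Mat\'ern-type fields in a stated smoothness range, we find the exact order of the worst bias over maps assembled from small blocks, and show that a shrinking nugget restores consistency when the confounder is smoother than the treatment.
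\end{abstract}

\section{Introduction}

A country can be cut into small units in many ways. A researcher who appeals to infill asymptotics presumably hopes that the choice stops mattering once the units are small. For area-weighted ordinary least squares it does: regional averages converge to the underlying surfaces, and the estimate has the same limit on all sequences of increasingly fine maps. That limit, however, is confounded.

Engh (2026) shows that GLS on regional averages can remove the confounding. His results come in two tiers. Consistency holds if the squared norm of the confounder, weighted by the inverse working covariance, grows more slowly than the treatment information. Normal confidence intervals are valid if, in addition to conditions on the error law, that squared norm stays bounded. The space between the tiers is large. It contains the familiar case of a confounder that is smoother than the treatment but no smoother than the errors, and one would like to extend the theory into it.

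This article shows that an extension valid for all maps does not exist. We grant the researcher Gaussian errors, the correct covariance up to scale, and diverging information, on a compact connected domain. Proposition~\ref{prop:dichotomy} then leaves two possibilities. Either the boundedness condition holds for one slope, and all maps lead to it, or the map can be chosen to deliver any slope. In the second case the regression output looks as it should: the information diverges, the residual variance converges to the true scale, and the $t$-statistic centered at the chosen slope is asymptotically standard normal. The maps are nested, have regions of equal measure and uniformly vanishing diameter, and are drawn without seeing the disturbances. On a cube of dimension at least two, they can be taken from the images of the dyadic grids under a single volume-preserving homeomorphism arbitrarily close to the identity (Proposition~\ref{prop:generic}).

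\medskip\noindent\textit{How intricate must such a map be?} Actual regions are assembled from building blocks. Suppose the blocks have side $r$ and the regions have diameter at most of order $h$. Let the errors, treatment, and confounder be Mat\'ern-type fields with smoothness $\nu$, $\alpha$, and $\eta$, and put $s=\nu+d/2$. When $|\alpha-\nu|<d/2$, $\eta<s$, and $h/r$ exceeds a constant, Proposition~\ref{prop:blocks} shows that the largest bias over all such maps has exact order
\[
h^{s-\alpha}/r^{s-\eta}.
\]
If also $\alpha<\eta$, GLS is consistent on regular grids. It is consistent on all block maps precisely when this ratio tends to zero, and every limit is attainable when the ratio diverges. Proposition~\ref{prop:nugget} shows that a shrinking nugget in the working covariance then restores consistency on every map with small diameters.

\medskip\noindent\textit{Related literature.} Dependence on zoning is the modifiable areal unit problem of Openshaw and Taylor (1979). The closest theorem is due to Huang (2026a), who uses the purification theorem of Dvoretzky, Wald, and Wolfowitz (1951) to show that data-dependent zonings attain every zonal correlation, and that connected zones do so approximately. We use the same tool. Huang's statistics are area-weighted, and he also bounds their zoning effect by a quantity that vanishes with the diameters. The effect studied here survives vanishing diameters and arises from the inverse-covariance weights. A probabilistic relative is the theorem of Davis, Ob\l\'oj, and Siorpaes (2018) that path-dependent partitions can give Brownian motion any prescribed quadratic variation; Cont and Das (2023) give conditions for invariance along balanced partitions.

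In spatial confounding, the sufficiency of a Cameron--Martin condition is due to Bolin and Wallin (2024) for point observations and to Engh (2026) for regional averages. Bolin and Wallin remark that the cases their general result leaves out appear to depend on the observation scheme. Datta and Stein (2025) show that the slope between Mat\'ern fields can be estimated well beyond that condition, and that GLS can fail under a misspecified covariance. Huang (2026b) shows that GLS with eigenbasis observations and a correct covariance tail converges to the finest-scale association between outcome and treatment. Gilbert, Ogburn, and Datta (2025) prove consistency of GLS with a fixed nugget when the treatment has nonspatial variation. To our knowledge, the necessity result, the dichotomy, and the worst-case rate are new.

\section{Regional averages and maintained conditions}\label{sec:model}
\subsection{Model and maps}
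Let $\mu$ be a nonatomic Borel probability measure with compact support $T\subset\R^d$. Write $\ip{\cdot}{\cdot}$, $\|\cdot\|$, and $\perp$ for the inner product, norm, and orthogonality of $L^2=L^2(T,\mu)$. Following Engh (2026), we condition on the regressor surfaces and write
\begin{equation}\label{eq:model}
Y=\beta X+W'\gamma+m+u .
\end{equation}
The treatment $X$, the $q\ge0$ linearly independent controls in $W$, and the conditional error mean $m$ are fixed elements of $L^2$. We call $m$ the confounder. Only the centered disturbance $u$ is random. For any $b\in\R$, the same outcome can be written with slope $b$:
\begin{equation}\label{eq:mb}
Y=bX+W'\gamma+m_b+u,\qquad m_b=m-(b-\beta)X .
\end{equation}
A restriction on the confounder is what distinguishes among these representations.

A \emph{map} $\cP$ is a partition of $T$, up to null sets, into $N$ Borel regions of positive measure. Its \emph{mesh} is the largest diameter of a region. It has \emph{equal measure} if every region has measure $1/N$. Let $f_\cP\in\R^N$ list the regional averages of $f$, let $V_\cP$ be the span of the regional indicators, and let $\Pi_\cP$ be the orthogonal projection onto $V_\cP$. The data are $Y_\cP,X_\cP,W_\cP$.

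A deterministic sequence $(\cP_n)$ is \emph{admissible} if $N_n\to\infty$ and, for each $h>0$, the total measure of the regions with diameter above $h$ tends to zero. This is Engh's refinement condition, and it holds when the mesh vanishes. A subscript $n$ abbreviates $\cP_n$.

\begin{regularity}[Connected domain and correct covariance]\label{reg:errors}
The set $T$ is connected. The disturbance $u$ is a centered Gaussian element of $L^2$ with covariance operator $\sigma^2K$, where $\sigma^2>0$ and $K$ is known, injective, and of trace class.\statementend
\end{regularity}
Except where we say otherwise, the working matrix is the exact one,
\[
(K_\cP)_{RS}=\frac{\ip{\one_R}{K\one_S}}{\mu(R)\mu(S)} .
\]

\subsection{The covariance space and treatment information}
Put $|v|_K^2=\ip v{Kv}$. The Cameron--Martin space is $H=K^{1/2}L^2$, with $\|K^{1/2}g\|_H=\|g\|$. It is dense in $L^2$, and for $\xi\in H$ and $v\in L^2$,
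\[
\ip\xi v=\ip\xi{Kv}_H,\qquad \|Kv\|_H=|v|_K .
\]
Let $H_W=H+\spn W$. The inverse-covariance norm of a surface on a map has three expressions:
\begin{equation}\label{eq:norm}
\|f\|_\cP^2:=f_\cP'K_\cP^{-1}f_\cP
=\max_{0\ne v\in V_\cP}\frac{\ip fv^2}{|v|_K^2}
=\min\{\|\xi\|_H^2:\xi\in H,\ \xi_\cP=f_\cP\}.
\end{equation}
Both extrema are attained, by Cauchy--Schwarz, at $v=\sum_Ra_R\one_R/\mu(R)$ and $\xi=Kv$, where $a=K_\cP^{-1}f_\cP$. Treatment information is
\[
Q_\cP=\min_{\lambda\in\R^q}\|X-W'\lambda\|_\cP^2 .
\]

\begin{regularity}[Diverging information]\label{reg:information}
$X\notin H_W$.\statementend
\end{regularity}
Along any admissible sequence this is equivalent to $Q_n\to\infty$, by \eqref{eq:norm} and Lemma~\ref{lem:admissible}.

\subsection{The two restrictions on confounding}
Engh's Assumptions 2.4 and 2.6 require, respectively, that for some fixed $\lambda$,
\begin{align}
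\|m-W'\lambda\|_n^2/Q_n&\longrightarrow0 &&\text{(for consistency)},\label{eq:weak}\\
\sup_n\|m-W'\lambda\|_n^2&<\infty &&\text{(for inference)}.\label{eq:strong}
\end{align}
Along any admissible sequence, \eqref{eq:strong} is equivalent to $m\in H_W$ (Lemma~\ref{lem:admissible}). It is thus a property of the surfaces alone. Condition \eqref{eq:weak} is a joint property of the surfaces and the maps.

\section{GLS on arbitrary maps: results and discussion}\label{sec:results}
\subsection{What a sequence of maps reports}
Suppose $[X_\cP\ W_\cP]$ has full column rank and $N>q+1$. Let $\widehat\beta_\cP,\widehat\gamma_\cP$ minimize $\|Y-bX-W'g\|_\cP^2$ over $b,g$, and let $\widehat\sigma^2_\cP$ be the minimum divided by $N-q-1$. By the Gauss--Markov theorem, $\widehat\beta_\cP=\ip Y{w_\cP}$, where
\begin{equation}\label{eq:weights}
w_\cP=\operatorname*{arg\,min}\{|w|_K:w\in V_\cP,\ \ip Xw=1,\ w\perp W\},
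\qquad |w_\cP|_K^2=1/Q_\cP .
\end{equation}
We say that a sequence of maps \emph{reports} $b$ if
\begin{equation}\label{eq:reports}
Q_n\to\infty,\qquad \widehat\beta_n\pto b,\qquad \widehat\sigma_n^2\pto\sigma^2,\qquad
\frac{\sqrt{Q_n}\,(\widehat\beta_n-b)}{\widehat\sigma_n}\Rightarrow\mathcal N(0,1).
\end{equation}
The usual interval then covers $b$ with its nominal probability in the limit, and covers any other fixed number with probability tending to zero.

\subsection{Two propositions}
\begin{proposition}[One slope or every slope]\label{prop:dichotomy}
Maintain Regularity conditions~\ref{reg:errors} and~\ref{reg:information}.
\begin{enumerate}
\item[(i)] If $m_b\in H_W$ for some $b$, that $b$ is unique and every admissible sequence reports it.
\item[(ii)] Otherwise, take any $b\in\R$ and any $\psi,\Psi:\mathbb N\to(0,\infty)$ with $\psi(N)\to\infty$. There is a deterministic nested sequence of equal-measure maps with vanishing mesh that reports $b$ and satisfies
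\begin{equation}\label{eq:budget}
\|m_b\|_n^2<\psi(N_n),\qquad Q_n>\Psi(N_n)\qquad\text{for every }n .
\end{equation}
\end{enumerate}
In particular, $\widehat\beta_n\pto\beta$ along every admissible sequence if and only if $m\in H_W$. The same equivalence holds within the class of nested equal-measure sequences with vanishing mesh.
\end{proposition}
\proofref{app:dichotomy}

Part (i) restates Engh's inference theorem for the exact covariance. Part (ii) shows that its confounding condition has no slack. If the constant bound in \eqref{eq:strong} were replaced by $\log\log\log N_n$, then under alternative (ii) every real number would qualify as the slope of the same outcome law, each on its own maps. The same is true of \eqref{eq:weak}, even if one prescribes how fast, as a function of $N_n$, the ratio must vanish.

The arbitrary limit does not depend on using exactly the right matrix. Take $\psi(N)=\sqrt N$ and $\Psi(N)=N$. Replacing $K_n$ by any matrices between two fixed positive multiples of $K_n$ changes $\|m_b\|_n^2$ and $Q_n$ by bounded factors. The mean squared error about $b$ is then $O\{(1+\|m_b\|_n^2)/Q_n\}$, so the estimate still converges to $b$.

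Connectedness cannot be dropped. Take two islands with independent errors and no controls, with $X$ outside the Cameron--Martin space of each. Let $m=0$ on the first island and $m=X$ on the second. No $m_b$ belongs to $H$. Yet once no region meets both islands, the bias equals the second island's share of the information, and so lies in $[0,1]$.

The regions in Proposition~\ref{prop:dichotomy} need not be connected. The next result shows that requiring contiguity, or even prescribing which regions are neighbors, offers no protection. For $h$ a negative power of two, let $\cG(h)$ be the grid of cubes of side $h$ in $[0,1]^d$. Let $\mathcal M$ be the group of volume-preserving homeomorphisms of $[0,1]^d$, with the uniform topology.

\begin{proposition}[A generic deformation of the grid yields every slope]\label{prop:generic}
Let $T=[0,1]^d$ with $d\ge2$ and Lebesgue measure. Maintain Regularity conditions~\ref{reg:errors} and~\ref{reg:information}, and suppose no $m_b$ belongs to $H_W$. For every $\Phi$ in a dense $G_\delta$ subset of $\mathcal M$, the sequence $\Phi(\cG(2^{-k}))$, $k\ge1$, has for each rational $b$ a subsequence that reports $b$. Every real number is the probability limit of GLS along some subsequence.
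\end{proposition}
\proofref{app:generic}

These maps depend on $X$, $W$, and $m$, and their boundaries may be extremely convoluted. The propositions limit what can be proved under a refinement condition. They do not assert that existing administrative maps behave this way. We next measure how much boundary detail the phenomenon needs.

\section{Maps assembled from blocks}\label{sec:blocks}
\begin{assumption}[Mat\'ern-type surfaces]\label{ass:matern}
Let $T=[0,1]^d$ with Lebesgue measure and $W=1$. Regularity condition~\ref{reg:errors} holds with a Mat\'ern kernel of smoothness $\nu>0$; put $s=\nu+d/2$. The pair $(X,m)$ is drawn once, independently of $u$, and then held fixed. Its law is that of a centered stationary bivariate Gaussian field whose spectral density matrix lies between two positive multiples of
\[
\diag\bigl\{(1+|\omega|^2)^{-\alpha-d/2},\ (1+|\omega|^2)^{-\eta-d/2}\bigr\},
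\qquad 0<\alpha<s,\quad 0<\eta<s .
\]\statementend
\end{assumption}
An example is $X=X_0+m$, where $X_0$ and $m$ are independent Mat\'ern fields with smoothness $\alpha\le\eta$.

For negative powers of two $r\le h$, let $\mathfrak Z(h,r)$ be the set of maps with mesh at most $\sqrt d\,h$ whose regions are unions of cubes of $\cG(r)$. Regions are not required to be connected. Define
\begin{equation}\label{eq:Delta}
\Bias(\cP)=\ip m{w_\cP}=\E\widehat\beta_\cP-\beta,
\qquad \Delta=\frac{h^{s-\alpha}}{r^{s-\eta}}=h^{\eta-\alpha}\Bigl(\frac hr\Bigr)^{s-\eta}.
\end{equation}

\begin{proposition}[Exact order of the worst bias]\label{prop:blocks}
Under Assumption~\ref{ass:matern}, there are constants $c,C>0$ such that, for almost every draw of $(X,m)$, the following hold for all sufficiently small $h$ and all $r\le h$.
\begin{enumerate}
\item[(a)] Every $\cP\in\mathfrak Z(h,r)$ satisfies $Q_\cP\ge ch^{-2(s-\alpha)}$ and $|\Bias(\cP)|\le C\Delta$.
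\item[(b)] Suppose $\alpha>s-d$ and $r\le ch$. For every real $t$ with $|t|\ge r^{\eta-\alpha}$, some equal-measure $\cP\in\mathfrak Z(h,r)$ with $2h^{-d}$ regions satisfies
\begin{equation}\label{eq:target}
|\Bias(\cP)-t|\le\frac{\|m-tX\|_\cP}{\sqrt{Q_\cP}}
\le C|t|\Bigl\{\Bigl(\frac rh\Bigr)^{s-\eta}+\frac{|t|}\Delta\Bigr\}.
\end{equation}
Moreover, $\max_{\mathfrak Z(h,r)}\Bias\ge c\Delta$ and $\min_{\mathfrak Z(h,r)}\Bias\le-c\Delta$.
\end{enumerate}
Consequently, if $s-d<\alpha<\eta$ and $r_n\le h_n\to0$, GLS is consistent along every sequence $\cP_n\in\mathfrak Z(h_n,r_n)$ if and only if $\Delta_n\to0$. If $\Delta_n\to\infty$, every real number is its probability limit along some such sequence.
\end{proposition}
\proofref{app:blocks}

Thus, when $s-d<\alpha<\eta$, GLS is consistent on regular grids, where $r=h$, although the model falls under alternative (ii) of Proposition~\ref{prop:dichotomy}. With $N\asymp h^{-d}$ regions, the transition occurs when the number of blocks $r^{-d}$ is of order
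\[
N^{(s-\alpha)/(s-\eta)} .
\]
For planar Mat\'ern-$1$ errors, $\alpha=1$, and $\eta=3/2$, this is $N^2$. The restriction $\alpha>s-d$ enters only in a rounding step of the lower bound. It is vacuous when $\nu\le d/2$, which includes planar Mat\'ern-$1$ errors. We do not determine whether (a) is sharp without it.

Parts (a) and (b) also describe maps drawn after the outcomes are seen. Suppose $m=0$ and $X$ is an independent Mat\'ern field with $|\alpha-\nu|<d/2$. Then $\widehat\beta_\cP-\beta=\ip u{w_\cP}$, and the pair $(X,u)$ has the law required in Assumption~\ref{ass:matern} with $\eta=\nu$. Almost surely, for small $h$ and $r\le ch$,
\[
\max_{\cP\in\mathfrak Z(h,r)}|\widehat\beta_\cP-\beta|\asymp h^{s-\alpha}r^{-d/2}.
\]
Such a mapmaker needs no confounder at all.

Exact GLS is vulnerable because the difference between two finely interwoven regions has a very small error variance and can receive a very large weight. A floor on the working variances removes that possibility.

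\begin{proposition}[A nugget protects against every map]\label{prop:nugget}
Under Assumption~\ref{ass:matern} with $\alpha<\eta$, let $\widehat\beta_\cP^\dagger$ be GLS with working matrix
\begin{equation}\label{eq:nugget}
K_\cP^\dagger=K_\cP+h^{2s}\diag\{1/\mu(R)\}_{R\in\cP}.
\end{equation}
There is a constant $C$ such that, for almost every draw of $(X,m)$, all sufficiently small $h$, and every map with mesh at most $\sqrt d\,h$,
\[
\E(\widehat\beta^\dagger_\cP-\beta)^2\le Ch^{2(\eta-\alpha)} .
\]
\end{proposition}
\proofref{app:upper}

This is the bound that Proposition~\ref{prop:blocks}(a) gives on the regular grid. On the maps of Proposition~\ref{prop:blocks} that lead to $b\ne\beta$, condition \eqref{eq:weak} holds for slope $b$ with the exact matrix, and for slope $\beta$ with \eqref{eq:nugget}. The same regional data therefore meet Engh's consistency conditions for two different slopes, and the structural slope is recovered by the misspecified matrix.

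\section{Conclusion}
On a connected domain, with Gaussian errors, exact covariance weights, and diverging information, map-independent consistency and map-independent inference require the same restriction on confounding. When no slope satisfies that restriction, small, nested, equally sized regions place no constraint on the limit of GLS. An argument that relies on the weaker form of local exogeneity must therefore say something more about the boundaries or the weights. In the Mat\'ern-type model, Propositions~\ref{prop:blocks} and~\ref{prop:nugget} quantify both options.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Allouche, J.-P., and J. Shallit. 1999. ``The Ubiquitous Prouhet--Thue--Morse Sequence.'' In \emph{Sequences and Their Applications}, 1--16. Springer.

Alpern, S., and V. S. Prasad. 2000. \emph{Typical Dynamics of Volume Preserving Homeomorphisms}. Cambridge University Press.

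Beck, J., and T. Fiala. 1981. ``Integer-Making Theorems.'' \emph{Discrete Applied Mathematics} 3: 1--8.

Bolin, D., and J. Wallin. 2024. ``Spatial Confounding under Infill Asymptotics.'' arXiv:2403.18961.

Cont, R., and P. Das. 2023. ``Quadratic Variation and Quadratic Roughness.'' \emph{Bernoulli} 29: 496--522.

Datta, A., and M. L. Stein. 2025. ``Consistent Infill Estimability of the Regression Slope Between Gaussian Random Fields Under Spatial Confounding.'' arXiv:2506.09267.

Davis, M., J. Ob\l\'oj, and P. Siorpaes. 2018. ``Pathwise Stochastic Calculus with Local Times.'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 54: 1--21.

Dvoretzky, A., A. Wald, and J. Wolfowitz. 1951. ``Relations among Certain Ranges of Vector Measures.'' \emph{Pacific Journal of Mathematics} 1: 59--74.

Engh, C. W. 2026. ``Exploiting Locally Exogeneous Variation in Spatial Data: Linear Regression with Many Small Units Using InfillGLS.'' arXiv:2611.01854. Also listed as ``Regional Regression.''

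Gilbert, B., E. L. Ogburn, and A. Datta. 2025. ``Consistency of Common Spatial Estimators under Spatial Confounding.'' \emph{Biometrika} 112. arXiv:2308.12181.

Huang, X. 2026a. ``A Unified Theory of Scale.'' arXiv:2611.38433.

Huang, X. 2026b. ``The Spatial Confounding Endgame: Resolution, Roughness, and the Limits of Effect Estimation.'' arXiv:2611.38577.

Openshaw, S., and P. J. Taylor. 1979. ``A Million or So Correlation Coefficients.'' In \emph{Statistical Applications in the Spatial Sciences}, 127--144. Pion.

Wendland, H., and C. Rieger. 2005. ``Approximate Interpolation with Applications to Selecting Smoothing Parameters.'' \emph{Numerische Mathematik} 101: 729--748.
\par\endgroup

\appendix
\section{Notation}
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule Symbol & Meaning & Defined in\\\midrule
$m_b$ & Confounder implied by slope $b$ & \eqref{eq:mb}\\
$V_\cP,\Pi_\cP$ & Regional step functions and projection onto them & Section~\ref{sec:model}\\
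$|v|_K$ & Standard deviation of $\ip uv/\sigma$ & Section~\ref{sec:model}\\
$H,H_W$ & Cameron--Martin space, without and with controls & Section~\ref{sec:model}\\
$\|f\|_\cP,Q_\cP$ & Inverse-covariance norm and treatment information & Section~\ref{sec:model}\\
$w_\cP$ & GLS weight function & \eqref{eq:weights}\\
$\cG(h)$ & Grid of cubes of side $h$ & Section~\ref{sec:results}\\
$\nu,\alpha,\eta,s$ & Smoothness of $u,X,m$, and $s=\nu+d/2$ & Assumption~\ref{ass:matern}\\
$\mathfrak Z(h,r),\Delta$ & Block maps and the order of their worst bias & Section~\ref{sec:blocks}\\
$P_\ell,A(f,\ell)$ & Polynomial projection and approximation functional & Appendix~\ref{app:fields}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the four propositions}
Appendices~\ref{app:duality}--\ref{app:generic} maintain Regularity conditions~\ref{reg:errors} and~\ref{reg:information}. The remaining ones maintain Assumption~\ref{ass:matern}.

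\subsection{Duality and admissible sequences}\label{app:duality}
We use the following \emph{density fact}. If $D$ is a dense subspace of $L^2$, $E$ is finite-dimensional, and $f\in L^2$, then $D\cap(f+E^\perp)$ is dense in $f+E^\perp$. Indeed, projection onto $E$ maps $D$ onto $E$, so it has a linear right inverse $E\to D$, which can be used to correct any approximating sequence.

\begin{lemma}[Duality]\label{lem:duality}
Let $E\subset L^2$ be finite-dimensional, and let $D_E$ be the set of bounded functions orthogonal to $E$.
\begin{enumerate}
\item[(a)] If $f\notin H+E$, there are $g\in D_E$ with $\ip fg=1$ and $|g|_K$ arbitrarily small.
\item[(b)] Every $\xi\in H$ can be written as $\xi_0+Kv+\rho$, with $\xi_0\in E\cap H$, $v\in D_E$, and $\|\rho\|_H$ arbitrarily small.
\end{enumerate}
\end{lemma}
\begin{proof}
The density fact gives $D_E^\perp=E$. If (a) fails, $Kg\mapsto\ip fg$ is bounded on the subspace $KD_E$ of $H$. By Riesz representation, some $\xi\in H$ satisfies $\ip fg=\ip\xi g$ on $D_E$. Then $f-\xi\in E$, a contradiction. For (b), the identity $\ip\xi{Kv}_H=\ip\xi v$ shows that the orthogonal complement of $KD_E$ in $H$ is $E\cap H$.
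\end{proof}

The first-order condition for \eqref{eq:weights} is $\ip{K\tilde v}{w_\cP}=0$ for every $\tilde v\in V_\cP$ orthogonal to $X$ and $W$. For any such $\tilde v$, and any $\xi=W'\lambda+Kv+\rho$ with $\rho\in H$, it follows that
\begin{equation}\label{eq:foc}
\sqrt{Q_\cP}\,|\ip\xi{w_\cP}|
=\frac{|\ip{K(v-\tilde v)+\rho}{w_\cP}|}{|w_\cP|_K}
\le|v-\tilde v|_K+\|\rho\|_H .
\end{equation}

Along an admissible sequence, $\Pi_nf\to f$ for every $f\in L^2$ (Engh 2026, Lemma B.1). This follows for continuous $f$ from uniform continuity, and in general from density. In particular, $\|f-\Pi_\cP f\|$ is small for all maps of sufficiently small mesh. Since $X$ and the controls are linearly independent, all maps of sufficiently small mesh have full rank. Parts (b) and (c) of the next lemma are contained in Engh's Lemma B.2 and its proof; we give a short derivation.

\begin{lemma}[Properties shared by all admissible sequences]\label{lem:admissible}
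Along an admissible sequence: (a) the rank is eventually full and $Q_n\to\infty$; (b) $\sup_n\|f\|_n<\infty$ if and only if $f\in H$; (c) $\sqrt{Q_n}\ip\xi{w_n}\to0$ for every $\xi\in H$.
\end{lemma}
\begin{proof}
The Gram matrix of $\Pi_nX,\Pi_nW$ has a nonsingular limit, which gives the rank. It also shows that each $g\in L^2$ is a limit of functions $g_n\in V_n$ having the same inner products with $X$ and $W$ as $g$: add to $\Pi_ng$ a vanishing combination of $\Pi_nX,\Pi_nW$.

For (a), take $g$ from Lemma~\ref{lem:duality}(a) with $f=X$ and $E=\spn W$. By \eqref{eq:weights}, $\limsup Q_n^{-1}\le|g|_K^2$, which is arbitrarily small. For (b), sufficiency follows from \eqref{eq:norm}. Conversely, $|\ip f{\Pi_ng}|\le C|\Pi_ng|_K$ passes to the limit, and Lemma~\ref{lem:duality}(a) with $E=\{0\}$ gives $f\in H$. For (c), apply Lemma~\ref{lem:duality}(b) with $E=\spn\{X,W\}$. Here $E\cap H\subset\spn W$, because $X\notin H_W$. Now use \eqref{eq:foc} with $\tilde v=v_n$.
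\end{proof}

\begin{lemma}[Sufficient conditions for reporting a slope]\label{lem:report}
A sequence of full-rank maps reports $b$ if $N_n\to\infty$, $Q_n\to\infty$, $\sqrt{Q_n}\ip{m_b}{w_n}\to0$, and $\|m_b-W'\lambda\|_n^2=o(N_n)$ for some $\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:mb} and \eqref{eq:weights}, $\sqrt{Q_n}(\widehat\beta_n-b)$ is normal with mean $\sqrt{Q_n}\ip{m_b}{w_n}$ and variance $\sigma^2$. The variable $(N_n-q-1)\widehat\sigma_n^2/\sigma^2$ is noncentral chi-squared with $N_n-q-1$ degrees of freedom and noncentrality at most $\|m_b-W'\lambda\|_n^2/\sigma^2$. Chebyshev's inequality and Slutsky's theorem give \eqref{eq:reports}.
\end{proof}

\subsection{A map that hides the confounder and reveals the treatment}
Fix $\psi,\Psi$ as in Proposition~\ref{prop:dichotomy}. Decreasing $\psi$ and increasing $\Psi$, we may assume $\psi(N)\le\sqrt N$ and $\Psi(N)\ge N$. Call a map with $N$ regions \emph{$(b,\epsilon)$-tuned} if it has full rank and
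\begin{equation}\label{eq:tuned}
\|m_b\|_\cP^2<\psi(N),\qquad Q_\cP>\Psi(N),\qquad \sqrt{Q_\cP}\,|\ip{m_b}{w_\cP}|<\epsilon .
\end{equation}
By Lemma~\ref{lem:report}, $(b,\epsilon_n)$-tuned maps with $\epsilon_n\to0$ and $N_n\to\infty$ report $b$. For fixed $N$, being tuned is an \emph{open} condition on the regional indicators in $L^2$. The reason is that all averages and entries of $K_\cP$ are continuous in those indicators, and the matrices being inverted are nonsingular.

We use this theorem of Dvoretzky, Wald, and Wolfowitz (1951). If $\mu$ is nonatomic, $\theta_1,\dots,\theta_N$ are nonnegative measurable functions with sum one, and finitely many integrable test functions $f$ are given, then there is a measurable partition $R_1,\dots,R_N$ with $\int_{R_i}f\,d\mu=\int\theta_if\,d\mu$ for every $i$ and every test function.

\begin{lemma}[Existence of tuned maps]\label{lem:tuned}
Suppose alternative (ii) holds, and let $b\in\R$ and $\epsilon>0$. For every sufficiently large power of two $N$, there is a $(b,\epsilon)$-tuned equal-measure map with $N$ regions and mesh at most $\epsilon$.
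\end{lemma}
\begin{proof}
We may take $\epsilon$ so small that mesh at most $\epsilon$ implies full rank. Under alternative (ii), no nontrivial linear combination of $m_b$ and $X$ lies in $H_W$.

\emph{Step 1: transport between overlapping patches.}
Cover $T$ by nonempty relatively open sets $U_1,\dots,U_J$ of diameter at most $\epsilon$. Their intersection graph is connected, because $T$ is. Fix an oriented spanning tree. Each edge $e=(i,j)$ has an overlap $O_e=U_i\cap U_j$ of positive measure.

Suppose $G\in L^2$ does not vanish almost everywhere on any $O_e$. Then, for any numbers $a_j$ with sum zero, there are bounded functions $\tau_j$, depending linearly on $(a_j)$, with
\begin{equation}\label{eq:transport}
\tau_j=0\text{ off }U_j,\qquad \sum_j\tau_j=0,\qquad \ip G{\tau_j}=a_j .
\end{equation}
To construct them, let $\chi_e$ be the multiple of $\one_{O_e}\operatorname{sign}G$ with $\ip G{\chi_e}=1$. Let $(y_e)$ be the unique flow on the tree with net outflow $a_j$ at vertex $j$. Set $\tau_j=\sum_{e\text{ leaving }j}y_e\chi_e-\sum_{e\text{ entering }j}y_e\chi_e$.

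Start from the partition of unity $\one_{U_j}/\sum_i\one_{U_i}$, and perturb it slightly using \eqref{eq:transport} with $G=1$. This gives functions $\phi_j$ with sum one, such that $\phi_j=0$ off $U_j$, $\phi_j\ge1/(2J)$ on $U_j$, and each $\int\phi_j\,d\mu$ is a dyadic rational.

\emph{Step 2: the function to be hidden.}
We choose $\xi\in H$ so that $F=m_b-\xi$ is orthogonal to every $\phi_j$ and does not vanish almost everywhere on any $O_e$. By the density fact, the $\xi\in H$ meeting the first requirement form an affine space that is dense in $m_b+\{\phi_1,\dots,\phi_J\}^\perp$. Within it, those equal to $m_b$ on a given $O_e$ form an affine subset. That subset is proper: $L^2(O_e)$ is infinite-dimensional, so it contains a nonzero $f$ orthogonal to all $\phi_j$, and $m_b+f$ is not a limit of functions equal to $m_b$ on $O_e$. A real affine space is not a finite union of proper affine subsets, so $\xi$ exists.

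\emph{Step 3: two contrasts.}
Apply Lemma~\ref{lem:duality}(b) with $E=\spn\{F,X,W\}$, for which $E\cap H\subset\spn W$. We obtain a bounded $v$ with
\[
\xi=W'\lambda+Kv+\rho,\qquad v\perp F,X,W,\qquad \|\rho\|_H<\epsilon/2 .
\]
Let $N$ be any power of two so large that $\psi(N)>\|\xi\|_H^2$ and every $(N/4)\int\phi_j\,d\mu$ is an integer. Since $X\notin H+\spn\{F,W\}$, Lemma~\ref{lem:duality}(a) gives a bounded $g$ with
\[
g\perp F,W,\qquad \ip Xg=1,\qquad |g|_K^2<1/\Psi(N).
\]

\emph{Step 4: fractional regions of small diameter.}
The numbers $\ip F{g\phi_j}$ sum to zero. Cancel them using \eqref{eq:transport} with $G=F$. This writes $g=\sum_jg_j$, where $g_j$ is bounded, vanishes off $U_j$, and is orthogonal to $F$. Subtract from $g_j$ the multiple of $\phi_j$ that makes its integral zero, and call the result $\bar g_j$. It is still orthogonal to $F$. Construct $\bar v_j$ from $v$ in the same way. For small $\delta>0$, the $4J$ functions
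\[
\tfrac14(\phi_j\pm\delta\bar g_j),\qquad \tfrac14(\phi_j\pm\delta\bar v_j)
\]
are nonnegative, sum to one, and have $g$ and $v$ in their span. Divide each into $(N/4)\int\phi_j\,d\mu$ identical parts. We obtain $\theta_1,\dots,\theta_N\ge0$ with sum one. Each has integral $1/N$, is orthogonal to $F$, and vanishes off some $U_j$. Write $g=\sum_ia_i\theta_i$ and $v=\sum_ia_i^*\theta_i$.

\emph{Step 5: actual regions.}
Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ tending to zero. Apply the theorem of Dvoretzky, Wald, and Wolfowitz with test functions $1$, $F$, $X$, the controls, all $\one_{U_j}$, and $e_1,\dots,e_L$. Each resulting $R_i$ has measure $1/N$ and, after removal of a null set, lies in some $U_j$. Also $F_\cP=0$, so \eqref{eq:norm} gives $\|m_b\|_\cP^2\le\|\xi\|_H^2<\psi(N)$.

The step functions $\tilde g=\sum_ia_i\one_{R_i}$ and $\tilde v=\sum_ia_i^*\one_{R_i}$ have the same inner products with the test functions as $g$ and $v$. Hence
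\[
|g-\tilde g|_K\le2\sqrt{\kappa_{L+1}}\max_i|a_i|,\qquad
|v-\tilde v|_K\le2\sqrt{\kappa_{L+1}}\max_i|a_i^*| .
\]
The coefficients do not depend on $L$. Take $L$ so large that $|\tilde g|_K^2<1/\Psi(N)$ and $|v-\tilde v|_K<\epsilon/2$. Since $\tilde g$ is feasible in \eqref{eq:weights}, $Q_\cP>\Psi(N)$. Finally $\ip{m_b}{w_\cP}=\ip\xi{w_\cP}$, and \eqref{eq:foc} gives the last inequality in \eqref{eq:tuned}.
\end{proof}

\subsection{Nesting and the dichotomy}\label{app:dichotomy}
\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
In (i), uniqueness follows from $X\notin H_W$. Apply Lemma~\ref{lem:admissible} to $\xi=m_b-W'\lambda\in H$, and then Lemma~\ref{lem:report}.

For (ii), we choose $(b,2^{-n})$-tuned equal-measure maps $\cA_n$ inductively, with mesh at most $2^{-n}$ and with sizes $N_n$ that are increasing powers of two. Let $l_n(z)\in\{1,\dots,N_n\}$ label the region containing $z$. By openness, there is $\delta_n>0$ such that any labeling that differs from $l_n$ on a set of measure less than $\delta_n$ is also $(b,2^{-n})$-tuned. Using Lemma~\ref{lem:tuned}, give $\cA_{n+1}$ a mesh so small that
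\begin{equation}\label{eq:nest}
\sum_{R\in\cA_n}\|\one_R-\Pi_{\cA_{n+1}}\one_R\|^2\le2^{-n-1}\min_{j\le n}\delta_j .
\end{equation}

For $S\in\cA_{n+1}$ and $R\in\cA_n$, put $p_{SR}=\mu(S\cap R)/\mu(S)$. This matrix has row sums one and integer column sums $N_{n+1}/N_n$. By integrality of the transportation polytope, it is a convex combination of zero--one matrices with the same sums. Each of these assigns to every $S$ a parent $R$ that it meets, and all parents have equally many children. Averaged over the combination, the measure of the points lying outside their assigned parent is $\sum_{S,R}\mu(S)p_{SR}(1-p_{SR})$, which is the left side of \eqref{eq:nest}. Some parent assignment $\pi_n$ therefore satisfies
\[
\mu\{\pi_n\circ l_{n+1}\ne l_n\}\le2^{-n-1}\min_{j\le n}\delta_j .
\]
By the Borel--Cantelli lemma, the labels $\pi_n\circ\cdots\circ\pi_{k-1}\circ l_k(z)$ are eventually constant in $k$ for almost every $z$. Call the limit $l_n^*(z)$, and let $\cP_n$ be the corresponding map.

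These maps are nested, since $l_n^*=\pi_n\circ l_{n+1}^*$. They have equal measure, since each approximating labeling does. They are $(b,2^{-n})$-tuned, since $\mu\{l_n^*\ne l_n\}\le\sum_{k\ge n}2^{-k-1}\delta_n<\delta_n$. Each child meets its parent, so a point with $l_n^*(z)=i$ lies within $\sum_{k>n}2^{-k}$ of region $i$ of $\cA_n$. The mesh of $\cP_n$ is thus at most $3\cdot2^{-n}$. This proves (ii).

If $m\in H_W$, part (i) gives consistency. If $m\notin H_W$, either (i) holds with $b\ne\beta$ or (ii) holds. In both cases some nested equal-measure sequence with vanishing mesh reports a slope other than $\beta$. For the first case we need only that such a sequence exists. It is supplied by the construction above with $g=v=F=0$ and the tuning requirement omitted.
\end{proof}

\subsection{Deformed grids}\label{app:generic}
We use the measure-preserving Lusin theorem (Alpern and Prasad 2000, Chapter 6), and follow their method of combining it with Baire's theorem. Let $d\ge2$, and let $\tau$ be an invertible measure-preserving transformation of $[0,1]^d$ with $\operatorname{ess\,sup}_z|\tau(z)-z|<\epsilon$. The theorem states that there are $\Theta_j\in\mathcal M$ with $\sup_z|\Theta_j(z)-z|<\epsilon$ that converge to $\tau$ in measure.

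\begin{proof}[Proof of Proposition~\ref{prop:generic}]
If invertible measure-preserving transformations $\Theta_j$ converge in measure to another one, $\tau$, then for every Borel set $R$,
\begin{equation}\label{eq:sets}
\mu\{\Theta_j(R)\mathbin\triangle\tau(R)\}
=\int|\one_{\tau(R)}\circ\tau-\one_{\tau(R)}\circ\Theta_j|\,d\mu\longrightarrow0,
\end{equation}
as one sees by approximating $\one_{\tau(R)}$ in $L^1$ by continuous functions. Let $\mathcal O_{b,n}$ be the set of $\Phi\in\mathcal M$ for which $\Phi(\cG(2^{-k}))$ is $(b,1/n)$-tuned for some $k\ge n$. By \eqref{eq:sets}, this set is open.

To show that it is dense, fix $\Phi\in\mathcal M$ and $0<\epsilon<1/n$. For large $k\ge n$, the map $\cA=\Phi(\cG(2^{-k}))$ has mesh at most $\epsilon$, and Lemma~\ref{lem:tuned} gives a $(b,1/n)$-tuned equal-measure map $\cP$ with $2^{dk}$ regions and mesh at most $\epsilon$. The matrix $\{2^{dk}\mu(S\cap R)\}_{S\in\cA,R\in\cP}$ is doubly stochastic. By Birkhoff's theorem, the regions of $\cA$ can be matched one-to-one with regions of $\cP$ that they meet.

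Borel sets of equal Lebesgue measure are isomorphic as measure spaces. Hence some invertible measure-preserving $\tau$ carries each $S$ to its match, up to null sets. It moves almost every point by at most $2\epsilon$. Take $\Theta_j\to\tau$ from the Lusin theorem, with displacement less than $3\epsilon$. By \eqref{eq:sets}, $\Theta_j(\cA)$ is tuned for large $j$. Thus $\Theta_j\circ\Phi\in\mathcal O_{b,n}$ lies within $3\epsilon$ of $\Phi$.

The uniform topology on $\mathcal M$ is induced by the complete metric $\|\Phi_1-\Phi_2\|_\infty+\|\Phi_1^{-1}-\Phi_2^{-1}\|_\infty$. By Baire's theorem, $\bigcap_{b\in\mathbb Q,\,n\ge1}\mathcal O_{b,n}$ is a dense $G_\delta$ set. Lemma~\ref{lem:report} gives the assertion for rational $b$. A diagonal subsequence gives any real probability limit.
\end{proof}

\subsection{Estimates for the Mat\'ern-type surfaces}\label{app:fields}
From now on, $c,C$ denote positive constants that may change between lines and do not depend on $h$, $r$, $t$, the map, or the draw. All scales are powers of two not exceeding one.

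Write $\|\cdot\|_{H^a}$ for the Sobolev norm on $\R^d$; for negative $a$, functions on $T$ are extended by zero. The Mat\'ern spectral density gives $|v|_K\asymp\|v\|_{H^{-s}}$. By duality, $H$ consists of the restrictions to $T$ of $H^s(\R^d)$, with a norm equivalent to the quotient norm. Likewise, the Cameron--Martin spaces of the laws of $X$ and $m$ are the restrictions of $H^{\alpha+d/2}$ and $H^{\eta+d/2}$.

Fix an integer $k>s+d/2$. Let $P_\ell$ project orthogonally onto the functions that are polynomials of degree less than $k$ on each cube of $\cG(\ell)$. For fixed $0<a\le k$,
\begin{align}
\|\xi-P_\ell\xi\|&\le C\ell^a\|\xi\|_{H^a},\label{eq:jackson}\\
\|v\|_{H^{-a}}&\le C\ell^a\|v\|&&\text{if }P_\ell v=0,\label{eq:moments}\\
\|v\|&\le C\ell^{-a}\|v\|_{H^{-a}}&&\text{if }v\in V_{\cG(\ell)}.\label{eq:inverse}
\end{align}
The first is the Bramble--Hilbert inequality for $a=k$ and follows for smaller $a$ by interpolation. The second is its dual. For the third, place in each cube a rescaled copy of one smooth bump, with average equal to the value of $v$ there. The sum $\xi$ satisfies $\ip\xi v=\|v\|^2$ and $\|\xi\|_{H^a}\le\|\xi\|^{1-a/k}\|\xi\|_{H^k}^{a/k}\le C\ell^{-a}\|v\|$.

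Define the norm $A(f,\ell)=\inf_{\xi\in H}\{\|f-\xi\|+\ell^s\|\xi\|_H\}$. From \eqref{eq:jackson}, \eqref{eq:inverse}, and \eqref{eq:norm},
\begin{equation}\label{eq:A}
\|f-P_\ell f\|\le CA(f,\ell),\qquad \|f\|_{\cG(\ell)}\le C\ell^{-s}A(f,\ell).
\end{equation}

Given a small $r$, set $\ell=2^kr$ and $M=\ell^{-d}$. Cut each $B\in\cG(\ell)$ along the first coordinate into slabs of width $r$, numbered $0,\dots,2^k-1$. Let $p_B$ vanish off $B$, and equal $+1$ or $-1$ on slab $i$ according as the binary digit sum of $i$ is even or odd. These are the Prouhet--Thue--Morse signs (Allouche and Shallit 1999). Their generating polynomial $\prod_{j<k}(1-z^{2^j})$ has a zero of order $k$ at one, so they annihilate polynomials in $i$ of degree less than $k$. Therefore $P_\ell p_B=0$. Put
\[
x_B=r^{-\alpha-d}\ip X{p_B},\qquad y_B=r^{-\eta-d}\ip m{p_B}.
\]
Group the cubes of $\cG(\ell)$ into pairs $I$, each contained in a cube of $\cG(2\ell)$. Let $x_I,y_I\in\R^2$ be the corresponding subvectors, and define
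\[
\Gamma_I=\frac{|\det(x_I,y_I)|}{|x_I|+|y_I|},
\]
with value zero at the origin. This measures how far $X$ and $m$ are from being proportional on the pair.

\begin{lemma}[Almost sure behavior at every small scale]\label{lem:fields}
Fix $p\ge2$. Almost surely, for all sufficiently small $r$,
\begin{gather}
A(X,r)\le Cr^\alpha,\qquad A(m,r)\le Cr^\eta,\label{eq:smooth}\\
\sum_B(|x_B|^p+|y_B|^p)\le CM,\qquad \sum_I\Gamma_I\ge cM,\label{eq:coeff}\\
\|X-P_\ell X\|\ge c\ell^\alpha .\label{eq:rough}
\end{gather}
\end{lemma}
\begin{proof}
We use Gaussian concentration, followed by the Borel--Cantelli lemma over the dyadic values of $r$.

Split the spectral representation of $m$ at $|\omega|=1/r$ into $m_{\rm lo}+m_{\rm hi}$. Let $\vartheta$ be a smooth compactly supported function equal to one on $T$. Since $\|\vartheta e^{i\omega\cdot}\|_{H^s}\le C(1+|\omega|)^s$ and $\eta<s$, integration against the spectral density gives
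\[
\E\|m_{\rm hi}\|^2\le Cr^{2\eta},\qquad \E\|\vartheta m_{\rm lo}\|_{H^s}^2\le Cr^{2\eta-2s}.
\]
Hence $\E A(m,r)\le Cr^\eta$. The same frequency split for a deterministic function gives $A(f,r)\le Cr^a\|f\|_{H^a}$, where $a=\min(s,\eta+d/2)>\eta$. The norm $A(\cdot,r)$ is therefore at most $Cr^a$ on the Cameron--Martin unit ball of the law of $m$. So $A(m,r)$ exceeds its mean by $r^\eta$ with probability at most $\exp(-cr^{-2(a-\eta)})$. The argument for $X$ is the same. This proves \eqref{eq:smooth}.

A combination $v=\sum_Ba_Bp_B$ lies in $V_{\cG(r)}$ and has $P_\ell v=0$. By \eqref{eq:moments} and \eqref{eq:inverse}, $\|v\|^2_{H^{-a}}\asymp r^{2a+d}\sum_Ba_B^2$ for $a=\alpha+d/2$ and $a=\eta+d/2$. Assumption~\ref{ass:matern} now shows that the covariance matrix of $(x,y)\in\R^{2M}$ has all its eigenvalues in $[c,C]$.

The $p$-norm of $(x,y)$ has mean at most $CM^{1/p}$ and is $1$-Lipschitz. The first bound in \eqref{eq:coeff} thus fails with probability at most $\exp(-cM^{2/p})$. Each $\Gamma_I$ is a Lipschitz function of its four coordinates, whose joint density is bounded below on the unit ball. Hence $\sum_I\Gamma_I$ has mean at least $cM$ and Lipschitz constant at most $C\sqrt M$. The second bound fails with probability at most $\exp(-cM)$.

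Finally, testing against $\sum_B\operatorname{sign}(x_B)p_B$ gives $\|X-P_\ell X\|\ge r^{\alpha+d}\sum_B|x_B|$. Since $\Gamma_I\le|x_I|$, \eqref{eq:rough} follows from \eqref{eq:coeff}.
\end{proof}

When $\alpha>s-d$, choose $p\ge2$ so that
\begin{equation}\label{eq:p}
d-d/p\ge s-\alpha ;
\end{equation}
otherwise take $p=2$. Fix a draw for which Lemma~\ref{lem:fields} holds.

\subsection{No fine map can hide the treatment}\label{app:upper}
Let $\|\cdot\|_\dagger$ and $Q^\dagger_\cP$ be the norm and information for the matrix \eqref{eq:nugget}. For positive definite matrices, $f'(K_1+K_2)^{-1}f=\min_g\{g'K_1^{-1}g+(f-g)'K_2^{-1}(f-g)\}$. Together with \eqref{eq:norm}, this gives
\begin{equation}\label{eq:dagger}
\|f\|_\dagger^2=\min_{\xi\in H}\bigl\{\|\xi\|_H^2+h^{-2s}\|\Pi_\cP(f-\xi)\|^2\bigr\}\le h^{-2s}A(f,h)^2 .
\end{equation}

\begin{lemma}[Information on an arbitrary map]\label{lem:information}
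For all sufficiently small $h$, every map with mesh at most $\sqrt d\,h$ satisfies $Q_\cP\ge Q_\cP^\dagger\ge ch^{-2(s-\alpha)}$.
\end{lemma}
\begin{proof}
The first inequality holds because $K_\cP\preceq K_\cP^\dagger$. For the second we prove a sampling inequality for regional averages, in the spirit of those for point values (Wendland and Rieger 2005).

Let $L$ be a power of two and $G\in\cG(Lh)$. Let $G^\circ$ be the union of the regions contained in $G$, so that $\mu(G\setminus G^\circ)\le C\mu(G)/L$. Subscripts on norms indicate the domain of integration. A polynomial $\pi$ of degree less than $k$ satisfies
\[
\sup_G|\pi|+Lh\sup_G|\nabla\pi|\le C\mu(G)^{-1/2}\|\pi\|_G .
\]
Consequently $\|\pi-\one_{G^\circ}\Pi_\cP\pi\|_G\le C(L^{-1/2}+L^{-1})\|\pi\|_G$. Fix $L$ so that this factor is at most $1/2$. Regional averaging is a contraction on $L^2(G^\circ)$, so for any $F\in L^2$,
\[
\|\pi\|_G\le2\|\Pi_\cP\pi\|_{G^\circ}\le2\|F-\pi\|_G+2\|\Pi_\cP F\|_G .
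\]
Take $\pi=P_{Lh}F$ on each $G$ and sum squares. This gives
\begin{equation}\label{eq:sampling}
\|F\|\le3\|F-P_{Lh}F\|+2\|\Pi_\cP F\| .
\end{equation}

Let the constant $\lambda$ and the function $\xi$ attain $Q^\dagger=Q_\cP^\dagger$ in \eqref{eq:dagger}, and put $F=X-\lambda-\xi$. Then $\|\xi\|_H\le\sqrt{Q^\dagger}$ and $\|\Pi_\cP F\|\le h^s\sqrt{Q^\dagger}$. By \eqref{eq:sampling}, \eqref{eq:jackson}, \eqref{eq:A}, and \eqref{eq:smooth},
\[
\|F\|\le C_1h^\alpha+C_1h^s\sqrt{Q^\dagger}.
\]
For another fixed power of two $\Lambda$ and small $h$, \eqref{eq:rough} and \eqref{eq:jackson} give
\[
c(\Lambda h)^\alpha\le\|X-P_{\Lambda h}X\|\le\|F\|+C(\Lambda h)^s\sqrt{Q^\dagger}.
\]
Choose $\Lambda$ with $c\Lambda^\alpha\ge2C_1$ and rearrange.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nugget}]
The GLS outcome weights $a\in\R^N$ satisfy $a'K_\cP^\dagger a=1/Q_\cP^\dagger$. The variance $\sigma^2a'K_\cP a$ is thus at most $\sigma^2/Q^\dagger_\cP$. By Cauchy--Schwarz, the squared bias is at most $\|m\|_\dagger^2/Q_\cP^\dagger$. By \eqref{eq:dagger} and \eqref{eq:smooth}, $\|m\|_\dagger^2\le Ch^{-2(s-\eta)}$. Lemma~\ref{lem:information} and $\eta<s$ complete the proof.
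\end{proof}

\subsection{The worst block map}\label{app:blocks}
\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
For (a), Lemma~\ref{lem:information} bounds $Q_\cP$. Since $V_\cP\subset V_{\cG(r)}$, \eqref{eq:A} and \eqref{eq:smooth} give $\|m\|_\cP\le\|m\|_{\cG(r)}\le Cr^{\eta-s}$. Hence $|\Bias(\cP)|\le\|m\|_\cP/\sqrt{Q_\cP}\le C\Delta$.

For (b), let $r/h$ be small enough that $2\ell\le h$, where $\ell=2^kr$. Put $f=m-tX$, and write $X^B=\ip X{p_B}$ and $f^B=\ip f{p_B}$. We split every cube of $\cG(h)$ into two halves on which the averages of $f$ nearly agree, while those of $X$ differ in aggregate.

\emph{Fractional signs.}
The hypothesis on $t$ says $r^\eta\le|t|r^\alpha$. On each pair $I$, therefore,
\[
|f^I|\le|t|r^{\alpha+d}(|x_I|+|y_I|),\qquad
|\det(X^I,f^I)|=r^{\alpha+\eta+2d}|\det(x_I,y_I)| .
\]
Choose a unit vector $e_I\in\R^2$ orthogonal to $f^I$, with $e_I\cdot X^I\ge0$. If $f^I\ne0$, then $e_I\cdot X^I=|\det(X^I,f^I)|/|f^I|\ge r^{\eta+d}\Gamma_I/|t|$. If $f^I=0$, then $\Gamma_I=0$ and the same lower bound holds. By \eqref{eq:coeff}, we have numbers $e_B\in[-1,1]$ with
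\begin{equation}\label{eq:signs}
\sum_{B\subset G}e_Bf^B=0\quad\text{for every }G\in\cG(h),\qquad
\sum_Be_BX^B\ge cr^\eta/|t| .
\end{equation}

\emph{Rounding.}
We use the linear-algebraic rounding familiar from discrepancy theory (Beck and Fiala 1981). Within each $G$, maximize $\sum_{B\subset G}e_BX^B$ subject to $|e_B|\le1$ and the single equation in \eqref{eq:signs}. At an optimal vertex, at most one coordinate lies strictly between $-1$ and $1$. Round it to a sign that does not decrease the objective. Now every $e_B$ is $\pm1$, and $v_G=\sum_{B\subset G}e_Bp_B$ satisfies
\[
|\ip f{v_G}|\le2\max_{B\subset G}|f^B|,\qquad \sum_G\ip X{v_G}\ge cr^\eta/|t| .
\]
Let $\cP$ consist of the sets $\{v_G=1\}$ and $\{v_G=-1\}$. Each is a union of cubes of $\cG(r)$ and fills exactly half of $G$. Thus $\cP\in\mathfrak Z(h,r)$ has $2h^{-d}$ regions of equal measure.

\emph{The treatment is revealed.}
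The function $\bar v=\sum_Gv_G\in V_\cP$ has $\|\bar v\|=1$ and $P_\ell\bar v=0$. It is orthogonal to the intercept, and $|\bar v|_K\le Cr^s$ by \eqref{eq:moments}. From \eqref{eq:weights},
\begin{equation}\label{eq:revealed}
\sqrt{Q_\cP}\ge\ip X{\bar v}/|\bar v|_K\ge cr^{\eta-s}/|t| .
\end{equation}

\emph{The function $f$ is hidden.}
Let $S$ be the $L^2$ norm of the projection of $f$ onto the span of the $v_G$. Since $\|v_G\|^2=h^d$, H\"older's inequality over the $h^{-d}$ cubes and \eqref{eq:coeff} give
\[
S^2=h^{-d}\sum_G\ip f{v_G}^2
\le4h^{-d}(h^{-d})^{1-2/p}\Bigl(\sum_B|f^B|^p\Bigr)^{2/p}
\le Ct^2r^{2\alpha}(r/h)^{2d-2d/p}.
\]
By \eqref{eq:p}, $r^{-s}S\le C|t|h^{\alpha-s}$. This is the only use of $\alpha>s-d$.

By \eqref{eq:norm}, \eqref{eq:A}, and \eqref{eq:smooth}, some $\xi\in H$ has the same averages as $f$ on $\cG(h)$ and satisfies
\[
\|\xi\|_H=\|f\|_{\cG(h)}\le C(h^{\eta-s}+|t|h^{\alpha-s}).
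\]
Any $v\in V_\cP$ is an $L^2$-orthogonal sum $v_0+v_1$, with $v_0\in V_{\cG(h)}$ and $v_1$ in the span of the $v_G$. By \eqref{eq:inverse}, $\|v_1\|\le\|v\|\le Cr^{-s}|v|_K$. By \eqref{eq:moments}, it follows that $|v_1|_K\le C|v|_K$. Since $\ip f{v_0}=\ip\xi{v_0}$,
\[
|\ip fv|=|\ip\xi{v-v_1}+\ip f{v_1}|\le C(\|\xi\|_H+r^{-s}S)\,|v|_K .
\]
Therefore $\|f\|_\cP\le C(h^{\eta-s}+|t|h^{\alpha-s})$. Since $\Bias(\cP)-t=\ip f{w_\cP}$, this and \eqref{eq:revealed} prove \eqref{eq:target}.

\emph{Consequences.}
Take $t=\pm\Delta/(4C)$, with $C$ from \eqref{eq:target}. Because $\Delta=r^{\eta-\alpha}(h/r)^{s-\alpha}$, this value is permitted once $r/h$ is below a constant. Reducing that constant so that $C(r/h)^{s-\eta}\le1/4$ gives $|\Bias(\cP)-t|\le|t|/2$. This completes (b).

Now let $s-d<\alpha<\eta$ and $h_n\to0$. By (a), the variance $\sigma^2/Q_n$ vanishes on every sequence of block maps, and so does the bias if $\Delta_n\to0$. If $\Delta_n$ is bounded away from zero along a subsequence, \eqref{eq:Delta} forces $r_n/h_n\to0$ there, and (b) supplies maps whose bias does not vanish. If $\Delta_n\to\infty$ and $b\ne\beta$, the fixed value $t=b-\beta$ is eventually permitted, and the right side of \eqref{eq:target} tends to zero. Hence $\widehat\beta_n\pto b$. The remaining value $b=\beta$ is attained on the grids $\cG(h_n)$.
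\end{proof}

\end{document}
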